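# Overlap and packing of cylinders with generic directions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study stationary ergodic systems of infinitely long straight fibres in $\mathbb R^3$ with $m$ generic directions, for example independent uniform ones. If the fibres do not overlap and all directions carry the same volume fraction, then the largest possible volume fraction is $e^{-\Theta(m)}$, even if arbitrary cross-sections are allowed. It follows that some discrete directional distributions occur in no ergodic packing. If only parallel fibres are required to be disjoint, then for circular fibres of fixed radius and intensity with equally weighted directions, the number of intersecting pairs per unit volume is at least its Poisson value minus $O(m^{-1}\log m)$. That value is given by the sine transform. For packings with arbitrary directions, no three coplanar, we bound the transcendence degree of the directions by a constant times $\log(1/\varphi)$, where $\varphi$ is the smallest volume fraction of a direction. The main tool is an entropy inequality for ergodic actions of the plane.

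*Keywords*: cylinder packing, cylinder process, directional distribution, entropy, nilflow, sine transform

*MSC 2020*: 60D05, 52C17, 37A17, 60G10, 60G42

## 1. Introduction

Fibre materials are commonly modelled by stationary Poisson processes of infinite cylinders. Every even probability measure $\mu$ on $S^2$ is the directional distribution of such a process. Hoffmann [8] showed how to estimate $\mu$ from its sine transform
$$\mathbf S(\mu)(u)=\int_{S^2}\sqrt{1-\langle u,v\rangle^2}\,\mu(\mathrm dv).$$
His procedure returns a discrete measure on a set of directions chosen by the user.

Poisson cylinders pass through each other, whereas real fibres do not. One would therefore like to rearrange the cylinders so that they avoid each other, keeping their intensity and directional distribution. We show that for many generic directions this is impossible in any stationary ergodic system, unless the system is extremely sparse. If $m$ generic directions carry equal volume fractions and there are no overlaps, the largest total volume fraction lies between
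$$m\,2^{-m}\qquad\text{and}\qquad m\,e^{-(m-1)/150}$$
(Theorem 3). The upper bound assumes neither periodicity nor any particular cross-section. For congruent circular cylinders of fixed radius and intensity with equally weighted directions, parallel ones being disjoint, even the number of intersections cannot be reduced appreciably below the Poisson value when $m$ is large (Corollary 2).

The obstruction is arithmetic. Suitable rational directions can be packed with a volume fraction that is only polynomially small in $m$. Conversely, suppose that no three directions are coplanar and each carries at least a polynomially small volume fraction. Then only $O(\log m)$ of the $2m$ coordinates of the directions can be algebraically independent (Theorem 4).

Bezdek and W. Kuperberg [3] proved that congruent circular cylinders have packing density at most $\pi/\sqrt{12}$. Regular packings with a few directions have been studied in crystallography and for composites [16], [17]. Deterministic packings without parallel cylinders were constructed in [14], [11] and [7]; see also [2]. We are not aware of an earlier upper bound for general packings that tends to zero with the number of directions. A classical result excluding repulsion is Davidson's second order theorem for planar line processes [6].

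Section 2 contains the entropy inequality and Section 3 the applications to cylinders. The proofs are collected in the Appendix.

## 2. An entropy inequality

### 2.1. Preliminaries and notation

Let $(T_x)_{x\in\mathbb R^2}$ be a measurable, measure preserving, ergodic action on a standard probability space $(\Omega,\mathbb P)$. For $t\in\mathbb R$, let $\mathcal I_t$ be the $\sigma$-algebra of events invariant under all $T_x$ with $x\in\mathbb R(1,t)$. A *density* is a function $F\ge0$ with $\mathbb EF=1$. Its entropy and its squared Hellinger distance from $1$ are
$$\operatorname{Ent}(F):=\mathbb E(F\log F),\qquad h(F):=1-\mathbb E\sqrt F=\tfrac12\|\sqrt F-1\|_2^2 .$$

A *nilflow* is an action of $\mathbb R^2$ on $G/\Gamma$, with Haar measure, through a continuous homomorphism $\mathbb R^2\to G$. Here $G$ is a connected, simply connected nilpotent Lie group and $\Gamma$ is a lattice. A vector in the Lie algebra $\mathfrak g$ is *rational* if it lies in the $\mathbb Q$-span of $\log\Gamma$. A subspace is rational if it is spanned by rational vectors. We refer to Chapter 5 of [5] for the basic properties of these notions.

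For an ergodic transformation $T$ and bounded real $g$, the Host–Kra seminorms are
$$\|g\|_{U^1}:=|\mathbb Eg|,\qquad \|g\|_{U^{r+1}}^{2^{r+1}}:=\lim_{n\to\infty}\frac1n\sum_{l=1}^n\|g\cdot g\circ T^l\|_{U^r}^{2^r}.$$
They increase with $r$. We use the following known results.

**(A)** For almost every $v\in\mathbb R^2$ the transformation $T=T_v$ is ergodic [18] and has the following property. For each $r$ there is a factor $\mathcal Z$ such that $\|g\|_{U^r}=0$ if and only if $\mathbb E(g\mid\mathcal Z)=0$ [9]. This factor is invariant under the whole action of $\mathbb R^2$, and the action on it is an inverse limit of nilflows [20].

**(B)** For $W\in\mathfrak g$, the curve $s\mapsto\exp(sW)\Gamma$ is equidistributed in $\exp(\mathfrak h)\Gamma/\Gamma$, where $\mathfrak h$ is the smallest rational subalgebra containing $W$ [1].

### 2.2. Algebraically independent slopes

**Theorem 1.** *Let $t_1,\dots,t_m$ be algebraically independent over $\mathbb Q$. Then every density $F$ satisfies*
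$$\sum_{j=1}^m h\big(\mathbb E(F\mid\mathcal I_{t_j})\big)\le43\operatorname{Ent}(F).$$

For independent $\sigma$-algebras such an inequality is classical. The $\mathcal I_{t_j}$ are pairwise independent, but three of them need not be independent. The point is that the constant does not depend on $m$.

**Corollary 1.** *Let $t_1,\dots,t_m$ be as in Theorem 1, and let $f_j$ be $\mathcal I_{t_j}$-measurable with $|f_j|\le1$ and $\mathbb Ef_j=0$. Then*
$$\mathbb P(f_1+\dots+f_m\ge\lambda)\le e^{-\lambda^2/(344m)},\qquad\lambda>0 .$$

This fails for the slopes $t_j=j$. On $\mathbb R^2/\mathbb Z^2$ the functions $\cos2\pi(x_2-jx_1)$, $j\le m$, are all at least $1/2$ on a set of measure $1/(36m)$.

### 2.3. Reduction to nilflows

Theorem 1 follows from three lemmas. The first uses nilfactors in the manner of Ziegler's work on Euclidean configurations [20].

**Lemma 1.** *Let $t_1,\dots,t_m$ be distinct. There is a $\sigma$-algebra $\mathcal Y$, contained in a factor that is an inverse limit of nilflows, such that $\mathcal I_{t_1},\dots,\mathcal I_{t_m}$ are conditionally independent given $\mathcal Y$.*

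Let $\Lambda$ be a finite set and $I=\Lambda\times\mathbb Z^m$. For $i\in I$, let $i+e_j$ be obtained by adding the $j$th unit vector to the $\mathbb Z^m$-component.

**Lemma 2.** *Let $p,q\colon I\to[0,1]$ have finite support, and put $N_j:=\sum_i p_iq_{i+e_j}$. Then*
$$\sum_{j=1}^m\min\{N_j,\sqrt{2N_j}\}\le3\sum_{i\in I}(p_i+q_i).$$

**Lemma 3.** *For an ergodic nilflow and a positive continuous density $F$, Theorem 1 holds with the constant $42$.*

To prove Lemma 3 we expand the generators of the flow in monomials in the $t_j$, as is customary for transcendental slopes (cf. [13]). This gives two dyadic filtrations which agree on $\mathcal I_{t_j}$ up to a shift by $e_j$. The use of two filtrations was suggested by Littlewood–Paley theory for lacunary directions [15]. The use of entropy is related to the proof of Chang's lemma [4] in [10]. The stopping rule comes from the theory of Hellinger processes [12].

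## 3. Processes of cylinders

### 3.1. Preliminaries and notation

Let $u_1,u_2,\ldots\in S^2$ be a finite or infinite sequence of at least two pairwise non-parallel directions, and let $L(u):=\mathbb Ru$. A *fibre system* with these directions is a jointly stationary and ergodic family of random open sets $Z_j\subseteq\mathbb R^3$ such that
$$Z_j+L(u_j)=Z_j\qquad\text{and}\qquad\varphi_j:=\mathbb P(0\in Z_j)>0 .$$
It is a *packing* if the $Z_j$ are pairwise disjoint.

In the main example, $Z_j$ is the union of the interiors of the cylinders with direction $\pm u_j$ in a stationary ergodic cylinder process. Periodic arrangements are included by means of a uniform random shift. Ergodicity ensures that the $\varphi_j$ describe each realization. Without it one could choose one direction at random and make all fibres parallel to it.

We call the directions *generic* if the following holds for every $i$. In some basis of $\mathbb R^3/L(u_i)$ the images of the $u_j$, $j\ne i$, are multiples of vectors $(1,t_{ij})$, and the $t_{ij}$, $j\neq i$, are algebraically independent.

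Independent directions drawn from a distribution that vanishes on all great circles are almost surely generic. Indeed, given $u_i$, the slopes are independent and have no atoms. An explicit example is $u_j\parallel(\xi_j,\xi_j^2,1)$ with $\xi_j=e^{\sqrt{p_j}}$, where $p_j$ is the $j$th prime. Here $t_{ij}=\xi_i+\xi_j$, and the Lindemann–Weierstrass theorem applies.

### 3.2. Overlaps and the sine transform

We measure the repulsion between two families by
$$\rho_{ij}:=\inf_{x\in\mathbb R^3}\frac{\mathbb P(0\in Z_i,\ x\in Z_j)}{\varphi_i\varphi_j}.$$
By ergodicity $\rho_{ij}\le1$. Independent families have $\rho_{ij}=1$, and disjoint families have $\rho_{ij}=0$.

**Theorem 2.** *Every fibre system with $m$ generic directions satisfies*
$$\sum_{i<j}(1-\rho_{ij})\le172\sum_{i=1}^m\log\frac1{\varphi_i}.$$

Thus, if the $\varphi_i$ are of order $1/m$, the average of $1-\rho_{ij}$ is $O(m^{-1}\log m)$.

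Now consider a stationary process of circular cylinders with radius $r$, intensity $\gamma$ (axis length per unit volume) and directional distribution $\mu$. Let $\kappa$ be the mean number of overlapping non-parallel pairs per unit volume, each pair being located at the midpoint of the common perpendicular of its axes. This is the proximity of the axes in the sense of [19], at distance $2r$. For a Poisson process,
$$\kappa=2r\gamma^2\int_{S^2}\mathbf S(\mu)\,\mathrm d\mu .$$

**Corollary 2.** *Let $\mu=\frac1{2m}\sum_{j=1}^m(\delta_{u_j}+\delta_{-u_j})$ with generic $u_1,\dots,u_m$. Every stationary ergodic process with parameters $r,\gamma,\mu$ in which parallel cylinders do not overlap satisfies*
$$\kappa\ge2r\gamma^2\left(\int_{S^2}\mathbf S(\mu)\,\mathrm d\mu-\frac{1+344\log\big(m^3/(\pi r^2\gamma)\big)}m\right).$$

### 3.3. Packings

**Theorem 3.** (a) *Every packing with $m$ generic directions satisfies*
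$$(\varphi_1\cdots\varphi_m)^{1/m}\le e^{-(m-1)/150}.$$
*In particular, a packing with finitely or countably many generic directions and $\varphi_1\ge\varphi_2\ge\dots$ has $\varphi_j\le e^{-(j-1)/150}$ for all $j$.*

(b) *Let the directions be arbitrary. Suppose that $0<\varphi_j\le e^{-4j}$ for all $j$, or that there are $m$ directions and $0<\varphi_j\le2^{-m}$ for all $j$. Then there is a packing of circular cylinders of radius $1$ with these volume fractions.*

The model in [8] has intensity measure
$$\Theta(\cdot)=\gamma\int_{S^2}\int_0^\infty\int_{u^\perp}\mathbf 1\{rB(u)+L(u)+x\in\cdot\}\,\mathrm dx\,Q(\mathrm dr)\,\mu(\mathrm du),\tag{3.1}$$
where $\gamma>0$, $B(u)$ is the unit disc in $u^\perp$ and $Q$ is the distribution of the radius. Call $\mu$ *realizable* if, for some $\gamma$ and $Q$, a stationary ergodic process of non-overlapping cylinders has this intensity measure.

**Corollary 3.** *Let $\mu=\sum_{j\ge1}\frac{w_j}2(\delta_{u_j}+\delta_{-u_j})$ be a probability measure with generic $u_1,u_2,\dots$ and $w_1\ge w_2\ge\dots>0$. If $\mu$ is realizable, then $w_j=O(e^{-j/150})$. If $w_j=O(e^{-4j})$, then $\mu$ is realizable.*

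For instance, the weights $w_j=6/(\pi j)^2$ on generic directions are not realizable at any positive intensity, however thin the fibres are.

### 3.4. Arbitrary directions

Coplanar directions can be packed densely in parallel layers. If coplanar triples are excluded, every packing obeys an arithmetic constraint.

**Theorem 4.** *Consider a packing with directions $u_j\parallel(\xi_j,\eta_j,1)$, $j=1,\dots,m$, where $m\ge3$ and no three directions are coplanar. Then the transcendence degree $\tau$ of $\mathbb Q(\xi_1,\eta_1,\dots,\xi_m,\eta_m)$ over $\mathbb Q$ satisfies*
$$\tau\le2400\log\frac1{\min_j\varphi_j}.$$

By Theorem 3(b) with $\tau=2m$, this is sharp up to the constant. Rational directions behave quite differently. The next construction is a periodic version of the twisted arrangements used in [14].

**Lemma 4.** *For $N\in\mathbb N$ there is a periodic packing of elliptic cylinders in which every direction parallel to some $(v,1)$, $v\in\mathbb Z^2$, $\|v\|\le N$, has volume fraction $\pi/(256N^4)$.*

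Take a prime $p\in[m,2m]$ and Erdős's points $v_j=(j,\,j^2\bmod p)$, $0\le j<m$. This gives $m$ directions, no three coplanar, each with a volume fraction of order $m^{-4}$.

Our results concern infinite fibres with exactly prescribed directions, and they say nothing about directional distributions without atoms. The constants have not been optimized. Theorem 3(a) improves on the trivial bound $1/m$ only when $m$ exceeds about one thousand.

## Appendix. Proofs

In the proofs for Section 2 we write $\mathcal I_j:=\mathcal I_{t_j}$ and $F_j:=\mathbb E(F\mid\mathcal I_j)$.

**Proof of Lemma 1.** Choose $T=T_v$ as in (A), and let $\mathcal Z$ be the factor belonging to $r=m$. Let $g$ be bounded and $\mathcal I_1$-measurable, and let $f_j$ be $\mathcal I_j$-measurable with $|f_j|\le1$. We claim that
$$|\mathbb E(gf_2\cdots f_{r+1})|\le\|g\|_{U^r},\qquad1\le r<m.\tag{A.1}$$

Choose $v'\in\mathbb R(1,t_{r+1})$ with $v'-v\in\mathbb R(1,t_1)$, and put $S:=T_{v'}$. Then $S$ fixes $f_{r+1}$, preserves every $\mathcal I_j$, and acts like $T$ on $\mathcal I_1$. By the Cauchy–Schwarz inequality and the mean ergodic theorem, the square of the left side of (A.1) is at most
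$$\lim_{n\to\infty}\frac1n\sum_{l=1}^n\mathbb E\Big[(g\cdot g\circ T^l)\prod_{j=2}^r(f_j\cdot f_j\circ S^l)\Big].$$
For $r=1$ this equals $(\mathbb Eg)^2$. For $r>1$ it is at most $\|g\|_{U^r}^2$, by induction and Hölder's inequality. This proves (A.1), and the same holds after any permutation of the indices.

Since $\mathcal Z$ is invariant under the action, $\mathbb E(f_j\mid\mathcal Z)$ is $\mathcal I_j$-measurable. Replacing one factor at a time and using (A.1), we obtain
$$\mathbb E\prod_{j=1}^m f_j=\mathbb E\prod_{j=1}^m\mathbb E(f_j\mid\mathcal Z)$$
for all bounded $\mathcal I_j$-measurable $f_j$.

Let $\mathcal Y$ be generated by the $\sigma$-algebras $\mathcal Z\cap\mathcal I_j$. Apply the last identity to $g_jf_j$, where $g_j$ is bounded and $\mathcal Z\cap\mathcal I_j$-measurable. This gives $\mathbb E(\prod_jf_j\mid\mathcal Y)=\prod_j\mathbb E(f_j\mid\mathcal Z)$. Taking all but one of the $f_j$ equal to $1$ shows that $\mathbb E(f_j\mid\mathcal Z)=\mathbb E(f_j\mid\mathcal Y)$, and the assertion follows. $\square$

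**Proof of Lemma 2.** Form a graph on two copies of $I$ by joining $i$ in the first copy to $i+e_j$ in the second by an edge of colour $j$. The edges of each colour form a matching. For a finite vertex set $R$, let $n_j(R)$ be the number of edges of colour $j$ inside $R$. We show by induction on $|R|$ that
$$\sum_j\sqrt{n_j(R)}\le\sqrt3\,\big(|R|-\sqrt{|R|}\big).\tag{A.2}$$

This is clear if $R$ contains no edge. Otherwise $R$ contains an edge of some colour $k$, whose ends have $k$th coordinates $c$ and $c+1$. Split $R$ according to whether the $k$th coordinate is at most $c$. The two parts have sizes $1\le r\le r'$. All edges between them have colour $k$, so there are at most $r$ of them. Since the square root is subadditive, the left side of (A.2) is at most
$$\sqrt3\,(r-\sqrt r+r'-\sqrt{r'})+\sqrt r .$$
Now (A.2) follows from $\sqrt r+\sqrt{r'}-\sqrt{r+r'}\ge(2-\sqrt2)\sqrt r\ge\sqrt{r/3}$.

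Let $R$ contain the vertices independently, with probabilities $p_i$ in the first copy and $q_i$ in the second. Then $n_j(R)$ is a sum of independent Bernoulli variables with mean $N_j$, so its second moment is at most $N_j+N_j^2$. Hölder's inequality gives
$$\mathbb E\sqrt{n_j(R)}\ge\frac{N_j}{\sqrt{1+N_j}}\ge\frac1{\sqrt3}\min\{N_j,\sqrt{2N_j}\}.$$
Taking expectations in (A.2) completes the proof. $\square$

**Proof of Lemma 3.** Write the action as left multiplication by $\exp(x_2A-x_1B)$ with $A,B\in\mathfrak g$. The direction $(1,t_j)$ then has the generator $W_j:=t_jA-B$.

*Step 1: invariant functions.* Let $\mathfrak h_j$ be the smallest rational subalgebra containing $\operatorname{Ad}(G)W_j$, and let $H_j:=\exp\mathfrak h_j$. This subalgebra is $\operatorname{Ad}(\Gamma)$-invariant. Since $\Gamma$ is Zariski dense, it is an ideal.

There are countably many rational subalgebras $\mathfrak h$, and each algebraic set $\{g:\operatorname{Ad}(g^{-1})W_j\in\mathfrak h\}$ is either null or all of $G$. Hence, for almost all $g$, the smallest rational subalgebra containing $\operatorname{Ad}(g^{-1})W_j$ is $\mathfrak h_j$. By (B) and the ergodic theorem, $F_j$ is the average of $F$ over the $H_j$-orbits. In particular, $F_j$ is positive, continuous and $H_j$-invariant. The measures
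$$\nu:=F\,\mathbb P\qquad\text{and}\qquad\nu_j:=F_j\,\mathbb P$$
give the same integral to every bounded $H_j$-invariant function.

*Step 2: monomial expansions.* Fix a rational basis of $\mathfrak g$. The coordinates of $A$ and $B$ span a finite-dimensional vector space over $\mathbb Q(t_1,\dots,t_m)$. Choose a basis $(\theta_l)$ of this space and clear denominators. We obtain finite expansions
$$A=\sum_l\sum_{a\in\mathbb Z^m}\theta_lt^aA_{l,a},\qquad B=\sum_l\sum_{a\in\mathbb Z^m}\theta_lt^aB_{l,a},$$
where $t^a=t_1^{a_1}\cdots t_m^{a_m}$ and the vectors $A_{l,a},B_{l,a}$ are rational. Since the $t_j$ are algebraically independent, the numbers $\theta_lt^a$ are linearly independent over $\mathbb Q$. As $\mathfrak h_j$ is rational and contains $t_jA-B$, it follows that
$$A_{l,a}-B_{l,a+e_j}\in\mathfrak h_j\qquad\text{for all }l,a,j.$$

Let $\mathfrak g=\mathfrak g_1\supset\dots\supset\mathfrak g_{c+1}=0$ be the lower central series, and let $G_k:=\exp\mathfrak g_k$. The $A_{l,a}$ and $B_{l,a}$ together span $\mathfrak g$ modulo $\mathfrak g_2$, since otherwise a nontrivial character of the torus $G/G_2\Gamma$ would be invariant.

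For $k\le c$, apply all products of $k-1$ operators $\operatorname{ad}X$, with $X$ in the rational basis, to these vectors. Denote the results by $A_{k,\alpha,a}$ and $B_{k,\alpha,a}$, where $\alpha$ records $l$ and the product. Together they span $\mathfrak g_k$ modulo $\mathfrak g_{k+1}$. Since $\mathfrak h_j$ is an ideal,
$$A_{k,\alpha,a}-B_{k,\alpha,a+e_j}\in\mathfrak h_j.\tag{A.3}$$
Only finitely many of these vectors are nonzero. After multiplying all of them by one positive integer, we may assume that their exponentials lie in $\Gamma$.

*Step 3: two dyadic filtrations.* Let $\mathcal G_k$ be the $\sigma$-algebra of $G_k$-invariant sets. Thus $\mathcal G_1$ is trivial and $\mathcal G_{c+1}$ is the full $\sigma$-algebra. On $\mathcal G_{k+1}$-measurable functions, $G_k$ acts through the torus
$$\mathbb T_k:=G_k/G_{k+1}(\Gamma\cap G_k),$$
and this action commutes with that of $G$.

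Fix $n_0\in\mathbb N$. Let $I$ be the set of all $i=(k,n,\alpha,a)$ with $1\le n\le n_0$. It has the form $\Lambda\times\mathbb Z^m$ with $\Lambda$ finite. Put
$$\sigma_i:=\exp(2^{-n}A_{k,\alpha,a}),\qquad\sigma_i':=\exp(2^{-n}B_{k,\alpha,a}),$$
regarded as elements of $\mathbb T_k$. Order $I$ first by increasing $k$, then by decreasing $n$, then by $\alpha$ in some fixed way, and finally lexicographically by $a$. Each map $i\mapsto i+e_j$ is an order preserving bijection of $I$.

Let $\mathcal A_i$ consist of the sets in $\mathcal G_{k+1}$ that are invariant under all $\sigma_{i'}$ with $i'>i$ and the same $k$. Define $\mathcal A_i^-$ likewise with $i'\ge i$. Then
$$\mathcal A_i^-\subseteq\mathcal A_i\subseteq\mathcal A_{i'}^-\qquad\text{for }i<i'.$$
The square of $\sigma_i$ is either trivial or equal to a later $\sigma_{i'}$ with the same $k$. Hence $\sigma_i$ acts as an involution on the $\mathcal A_i$-measurable functions, and it fixes exactly the $\mathcal A_i^-$-measurable ones. We call an $\mathcal A_i$-measurable function *$\mathcal A_i$-odd* if $\sigma_i$ changes its sign. Define $\mathcal B_i$, $\mathcal B_i^-$ and $\mathcal B_i$-odd functions in the same way from the $\sigma_i'$. Nonzero odd functions exist for only finitely many $i$, so all sums below are finite.

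The conditional expectation given $\mathcal A_i$ is the average over the $G_{k+1}$-orbits followed by the average over a finite subgroup of $\mathbb T_k$. It therefore preserves $H_j$-invariance. By (A.3), $\sigma_i$ and $\sigma'_{i+e_j}$ act identically on $H_j$-invariant, $\mathcal G_{k+1}$-measurable functions. Consequently
$$\mathbb E(F_j\mid\mathcal A_i)=\mathbb E(F_j\mid\mathcal B_{i+e_j}),\qquad\mathbb E(F_j\mid\mathcal A_i^-)=\mathbb E(F_j\mid\mathcal B^-_{i+e_j}).\tag{A.4}$$

*Step 4: likelihood ratios.* Define $x_i$, $y_i$ and $z_{ij}$ by
$$1+x_i=\frac{\mathbb E(F\mid\mathcal A_i)}{\mathbb E(F\mid\mathcal A_i^-)},\qquad1+y_i=\frac{\mathbb E(F\mid\mathcal B_i)}{\mathbb E(F\mid\mathcal B_i^-)},\qquad1+z_{ij}=\frac{\mathbb E(F_j\mid\mathcal A_i)}{\mathbb E(F_j\mid\mathcal A_i^-)}.$$
These functions take values in $(-1,1)$. The function $x_i$ is $\mathcal A_i$-odd and $y_i$ is $\mathcal B_i$-odd. The function $z_{ij}$ is $H_j$-invariant and, by (A.4), both $\mathcal A_i$-odd and $\mathcal B_{i+e_j}$-odd.

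The product of two $\mathcal A_i$-odd functions is $\mathcal A_i^-$-measurable, and similarly for $\mathcal B_i$. Hence, for bounded $\mathcal A_i$-odd $w$ and bounded $\mathcal B_i$-odd $w'$,
$$\mathbb E_\nu(w\mid\mathcal A_i^-)=x_iw,\qquad\mathbb E_{\nu_j}(w\mid\mathcal A_i^-)=z_{ij}w,\qquad\mathbb E_\nu(w'\mid\mathcal B_i^-)=y_iw'.\tag{A.5}$$

Since $(1+x)\log(1+x)+(1-x)\log(1-x)\ge x^2$, we have
$$\operatorname{Ent}\big(\mathbb E(F\mid\mathcal A_i)\big)-\operatorname{Ent}\big(\mathbb E(F\mid\mathcal A_i^-)\big)\ge\tfrac12\mathbb E_\nu x_i^2,$$
and similarly for $y_i$. Entropy increases along a filtration, so
$$\mathbb E_\nu\sum_ix_i^2\le2\operatorname{Ent}(F),\qquad\mathbb E_\nu\sum_iy_i^2\le2\operatorname{Ent}(F).\tag{A.6}$$

For fixed $j$ and $k$, the product of the $1+z_{ij}$ telescopes. It equals $\mathbb E(F_j\mid\mathcal G_{k+1})$ divided by its average over the finite group generated by all $\sigma_i$ with this $k$. As $n_0\to\infty$, that average converges uniformly to the average over the subtorus generated by the lines $\mathbb RA_{k,\alpha,a}$. The limit is $H_j$-invariant. By (A.3) and the spanning property it is invariant under all of $\mathbb T_k$, so it equals $\mathbb E(F_j\mid\mathcal G_k)$.

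Multiplying over $k$, we see that $\prod_{i\in I}(1+z_{ij})\to F_j$ uniformly. Given $\varepsilon>0$, we may therefore fix $n_0$ such that
$$\log F_j\le\sum_iz_{ij}+\varepsilon,\qquad j=1,\dots,m.\tag{A.7}$$

*Step 5: stopping.* Put
$$d_{ij}:=z_{ij}\,\mathbf 1\Big\{\sum_{i'<i}z_{i'j}^2<1\Big\},\qquad s_j^2:=\sum_id_{ij}^2,\qquad V_j:=\mathbb E_\nu s_j^2 .$$
The indicator is measurable with respect to both $\mathcal A_i^-$ and $\mathcal B_{i+e_j}^-$. Thus $d_{ij}$ is again $H_j$-invariant, $\mathcal A_i$-odd and $\mathcal B_{i+e_j}$-odd. Moreover $s_j^2\le2$, and on $\{s_j<1\}$ we have $d_{ij}=z_{ij}$ for all $i$.

By (A.5), the functions $d_{ij}-d_{ij}^2$, $i\in I$, are martingale differences under $\nu_j$. They are $H_j$-invariant, so their sum $R_j:=\sum_id_{ij}-s_j^2$ satisfies
$$\mathbb E_\nu R_j=0,\qquad\mathbb E_\nu R_j^2\le V_j.\tag{A.8}$$

We have $\mathbb E\sqrt{F_j}=\mathbb E_\nu F_j^{-1/2}$. On $\{s_j<1\}$ use $F_j^{-1/2}\ge1-\frac12\log F_j$ and (A.7), and elsewhere use $F_j^{-1/2}\ge0$. This gives
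$$h(F_j)\le\nu(s_j\ge1)+\tfrac12\mathbb E_\nu[s_j^2;\,s_j<1]-\tfrac12\mathbb E_\nu[R_j;\,s_j\ge1]+\varepsilon .$$
The first two terms add up to at most $V_j$. The third is at most $V_j/2$, by (A.8), the bound $\nu(s_j\ge1)\le V_j$ and the Cauchy–Schwarz inequality. Hence
$$h(F_j)\le\tfrac32V_j+\varepsilon.\tag{A.9}$$

*Step 6: the main estimate.* Let $V:=\sum_jV_j$ and $M_i:=\sum_j(d_{ij}-y_{i+e_j}d_{ij})$. By (A.8) and (A.5),
$$V=\mathbb E_\nu\sum_{i,j}d_{ij}=\mathbb E_\nu\sum_{i,j}x_id_{ij}=\mathbb E_\nu\sum_ix_iM_i+\mathbb E_\nu\sum_{i,j}x_iy_{i+e_j}d_{ij}.\tag{A.10}$$

By (A.5), the summands of $M_i$ are $\nu$-martingale differences for the second filtration, at the distinct times $i+e_1,\dots,i+e_m$. They are therefore orthogonal, and $\sum_i\mathbb E_\nu M_i^2\le V$. Since $x_iM_i\le x_i^2+M_i^2/4$, the first term on the right of (A.10) is at most $2\operatorname{Ent}(F)+V/4$.

For the second term put $N_j:=\sum_ix_i^2y_{i+e_j}^2$. As $s_j\le\sqrt2$,
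$$\sum_ix_iy_{i+e_j}d_{ij}\le s_j\sqrt{N_j}\le\tfrac14s_j^2+\min\{N_j,\sqrt{2N_j}\}.$$
Apply Lemma 2 pointwise with $p_i=x_i^2$ and $q_i=y_i^2$, and then use (A.6). The second term is thus at most $V/4+12\operatorname{Ent}(F)$.

Altogether $V\le28\operatorname{Ent}(F)$. By (A.9), $\sum_jh(F_j)\le42\operatorname{Ent}(F)+m\varepsilon$, and $\varepsilon$ was arbitrary. $\square$

**Proof of Theorem 1.** We may assume $\operatorname{Ent}(F)<\infty$. Let $\mathcal Y$ be as in Lemma 1, and put $F':=\mathbb E(F\mid\mathcal Y)$ and $F_j':=\mathbb E(F'\mid\mathcal I_j)$.

We can approximate $F'$ in $L^1$ by positive continuous densities on nilflow factors. To do so, condition on such a factor, convolve with a continuous approximate identity on $G$, and mix with the constant $1$. None of these operations increases the entropy, and $h$ is continuous in $L^1$. So Lemma 3 yields
$$\sum_jh(F_j')\le42\operatorname{Ent}(F').$$

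The measures $F\mathbb P$ and $F'\mathbb P$ agree on $\mathcal Y$. Under the second, the $\mathcal I_j$ are conditionally independent given $\mathcal Y$. Relative entropy with respect to a product measure is superadditive. Applying this conditionally on $\mathcal Y$, we find that the relative entropies of $F\mathbb P$ with respect to $F'\mathbb P$ on the $\sigma$-algebras $\mathcal I_j\vee\mathcal Y$ add up to at most $\operatorname{Ent}(F)-\operatorname{Ent}(F')$. The $j$th of them is at least $\|\sqrt{F_j}-\sqrt{F_j'}\|_2^2$. The triangle and Cauchy–Schwarz inequalities now give
$$\Big(\sum_jh(F_j)\Big)^{1/2}\le\Big(\frac{\operatorname{Ent}(F)-\operatorname{Ent}(F')}2\Big)^{1/2}+\big(42\operatorname{Ent}(F')\big)^{1/2}\le\big(43\operatorname{Ent}(F)\big)^{1/2}.\qquad\square$$

**Proof of Corollary 1.** Suppose the event has probability $p>0$, and let $F$ be its indicator divided by $p$. Then $\operatorname{Ent}(F)=\log(1/p)$ and
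$$\lambda\le\sum_j\mathbb E(Ff_j)\le\sum_j\|F_j-1\|_1\le\sum_j\sqrt{8h(F_j)}\le\sqrt{344\,m\log(1/p)}.\qquad\square$$

**Proof of Theorem 2.** We work on the canonical space of the fibre system, with the translation action $(T_x)_{x\in\mathbb R^3}$. Let $P_i$ be the conditional expectation given the $L(u_i)$-invariant events. By the mean ergodic theorem these projections commute with each other and with translations. The product $P_iP_j$ is the conditional expectation given the events invariant under $L(u_i)+L(u_j)$. Put
$$F^i:=\varphi_i^{-1}\mathbf 1\{0\in Z_i\},\qquad F^{ij}:=P_iP_jF^i .$$
Since $P_iF^i=F^i$,
$$\mathbb E(F^i\cdot F^j\circ T_x)=\mathbb E(F^{ij}\cdot F^{ji}\circ T_x).\tag{A.11}$$

The group $\mathbb R^3/L(u_i)\cong\mathbb R^2$ acts ergodically on the factor of $L(u_i)$-invariant events. On this factor, $F^{ij}=\mathbb E(F^i\mid\mathcal I_{t_{ij}})$. For generic directions Theorem 1 therefore gives
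$$\sum_{j\ne i}h(F^{ij})\le43\log\frac1{\varphi_i}.\tag{A.12}$$

The functions $f:=\sqrt{F^{ij}}$ and $g:=\sqrt{F^{ji}}\circ T_x$ are unit vectors in $L^2$. Hence
$$1-\mathbb E(f^2g^2)\le1-(\mathbb Efg)^2\le\|f-g\|_2^2\le4h(F^{ij})+4h(F^{ji}).$$
By (A.11), the right side is an upper bound for $1-\rho_{ij}$. Summing over $i<j$ and using (A.12) proves the theorem. $\square$

**Proof of Corollary 2.** Fix $i<j$. Let $\vartheta_{ij}$ be the angle between $u_i$ and $u_j$, and let $n$ be a unit normal to both. A pair of axes with these directions is determined by the midpoint of its common perpendicular and its signed distance $s$ along $n$. By stationarity, the intensity measure of these pairs is the product of Lebesgue measure and a measure $\kappa_{ij}(\mathrm ds)$. We have $\kappa=\sum_{i<j}\kappa_{ij}((-2r,2r))$.

Shrink all radii to $r/m$. The resulting fibre system has $\varphi_j=\pi r^2\gamma/m^3$. Let $v(s)$ be the volume of the intersection of two shrunken cylinders with directions $u_i,u_j$ at signed distance $s$. Then $v(s)=0$ for $|s|\ge2r/m$, and
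$$\int v(s)\,\mathrm ds=\frac{(\pi r^2/m^2)^2}{\sin\vartheta_{ij}}.$$
Parallel cylinders are disjoint, so Campbell's theorem gives
$$\rho_{ij}\varphi_i\varphi_j\le\mathbb P(0\in Z_i,\ zn\in Z_j)=\int v(s-z)\,\kappa_{ij}(\mathrm ds),\qquad z\in\mathbb R .$$
Integration over $|z|<2r(1-1/m)$ yields
$$\kappa_{ij}((-2r,2r))\ge\frac{4r\gamma^2}{m^2}\Big(1-\frac1m\Big)\rho_{ij}\sin\vartheta_{ij}\ge\frac{4r\gamma^2}{m^2}\Big(\sin\vartheta_{ij}-\frac1m-(1-\rho_{ij})\Big).$$
Now sum over $i<j$, apply Theorem 2, and use $\int\mathbf S(\mu)\,\mathrm d\mu=2m^{-2}\sum_{i<j}\sin\vartheta_{ij}$. $\square$

**Proof of Theorem 3.** (a) For any packing, (A.11) with $x=0$ shows that $F^{ij}F^{ji}=0$ almost surely. With $p_{ij}:=\mathbb P(F^{ij}>0)$, this and the Cauchy–Schwarz inequality give
$$p_{ij}+p_{ji}\le1,\qquad h(F^{ij})\ge1-\sqrt{p_{ij}}.\tag{A.13}$$
Thus $h(F^{ij})+h(F^{ji})\ge2-\sqrt2$. Summing (A.12) over $i$, we get
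$$(2-\sqrt2)\binom m2\le43\sum_i\log\frac1{\varphi_i}.$$
Since $86/(2-\sqrt2)<150$, the first assertion follows. For the second, apply the first to $Z_1,\dots,Z_j$.

(b) Let $\ell_{ij}>0$, $i\ne j$, satisfy $\ell_{ij}+\ell_{ji}<1$. We first show that all volume fractions with
$$0<\varphi_j\le\tfrac34\prod_{i\ne j}\ell_{ji}\tag{A.14}$$
can be attained.

For each unordered pair $\{i,j\}$, choose disjoint closed arcs $J_{ij},J_{ji}\subset\mathbb R/\mathbb Z$ of lengths $\ell_{ij},\ell_{ji}$. Choose a nonzero vector $n_{ij}=n_{ji}$ orthogonal to $u_i$ and $u_j$, so short that the distance between the two arcs exceeds $2\|n_{ij}\|$. For each $j$, choose orthogonal vectors $b_j,b_j'\in u_j^\perp$ of common length $1/a_j$, where $2<a_j<2.04$. The lengths can be selected successively so that all these vectors are linearly independent over $\mathbb Q$, because only countably many values are excluded at each step.

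Let $\theta_{ij}=\theta_{ji}$, $\theta_j$ and $\theta_j'$ be independent and uniform on $\mathbb R/\mathbb Z$. The axes of the $j$th family are the lines with direction $u_j$ on which, modulo $1$,
$$\langle x,b_j\rangle=\theta_j,\qquad\langle x,b_j'\rangle=\theta_j',\qquad\langle x,n_{ij}\rangle-\theta_{ij}\in J_{ji}\quad\text{for all }i\ne j.$$
Any two axes are more than $2$ apart, so the cylinders of radius $1$ around them are disjoint. Translations act on the phases as a linear flow on a finite- or infinite-dimensional torus. This flow is ergodic because the frequency vectors are rationally independent.

The $j$th family has volume fraction $\pi a_j^{-2}\prod_{i\ne j}\ell_{ji}$, and $\pi a_j^{-2}>3/4$. Shortening one of its arcs gives any value allowed by (A.14).

For $m$ directions, take $\ell_{ij}=\frac12(2/3)^{1/(m-1)}$. The right side of (A.14) is then $2^{-m}$. For the other case, take $\ell_{ji}=i^2/(2j^2)$ and $\ell_{ij}=e^{-i^2/j^2}$ for $i<j$. Then
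$$\tfrac34\prod_{i\ne j}\ell_{ji}\ge\tfrac34\,2^{1-j}\Big(\frac{j!}{j^j}\Big)^2\exp\Big(-\sum_{k>j}\frac{j^2}{k^2}\Big)\ge2^{-j}e^{-3j}\ge e^{-4j}.\qquad\square$$

**Proof of Corollary 3.** For a non-overlapping process with intensity measure (3.1), Campbell's theorem gives
$$\varphi_j=\pi\gamma w_j\int r^2\,Q(\mathrm dr).$$
So $\varphi_j$ is a fixed positive multiple of $w_j$, and Theorem 3(a) applies. Conversely, apply Theorem 3(b) with $\varphi_j=\pi\gamma w_j$ and $\gamma$ sufficiently small. By stationarity, the resulting process has intensity measure (3.1) with $Q=\delta_1$. $\square$

**Proof of Theorem 4.** Put $\delta:=\log(1/\min_j\varphi_j)$, so that $\delta\ge\log3>1$. Identify $\mathbb R^3/L(u_i)$ with the horizontal plane. The image of $u_j$ has the slope
$$t_{ij}=\frac{\eta_j-\eta_i}{\xi_j-\xi_i}\in\mathbb R\cup\{\infty\}.$$

The inequalities (A.13) do not use genericity. Hence we can orient every pair so that $i\to j$ implies $h(F^{ij})\ge1-2^{-1/2}$. Fix $i$ and apply Theorem 1 to a maximal algebraically independent subset of the finite slopes $t_{ij}$ with $i\to j$. It follows that these slopes generate a field of transcendence degree at most $43\delta/(1-2^{-1/2})\le147\delta$.

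There is a set $J$ of $r\ge\tau/2$ indices, with a choice $\zeta_j\in\{\xi_j,\eta_j\}$ for each $j\in J$, such that the $\zeta_j$ are algebraically independent. We may assume $r\ge3$. The mean in-degree of the tournament on $J$ is $(r-1)/2$. By convexity, there are at least $r(r-1)(r-3)/8$ configurations $(\{i,i'\},j)$ in $J$ with $i\to j$ and $i'\to j$. So some pair $\{i,i'\}$ has at least $(r-3)/4$ common out-neighbours $j\in J$.

For each such $j$, the point $(\xi_j,\eta_j)$ lies on the lines through $(\xi_i,\eta_i)$ and $(\xi_{i'},\eta_{i'})$ with slopes $t_{ij}$ and $t_{i'j}$, respectively. These lines are distinct, because no three directions are coplanar. Thus all these $\zeta_j$ belong to the field generated by $\xi_i,\eta_i,\xi_{i'},\eta_{i'}$ and the finite slopes leaving $i$ and $i'$. We conclude that $(r-3)/4\le4+294\delta$, and therefore
$$\tau\le2r\le38+2352\delta\le2400\delta.\qquad\square$$

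**Proof of Lemma 4.** Let $v^*$ denote the vector $v$ rotated by $\pi/2$, and put
$$Z_v:=\Big\{(y,z)\in\mathbb R^2\times\mathbb R:\ \operatorname{dist}\Big(y-zv-\frac{v^*}{8N^2},\,\mathbb Z^2\Big)<\frac1{16N^2}\Big\}.$$
This set is a $\mathbb Z^3$-periodic union of disjoint elliptic cylinders with direction $(v,1)$. Its volume fraction is $\pi/(256N^4)$.

Suppose that $Z_v$ meets $Z_{v'}$, where $w:=v-v'\ne0$. Then, for some $z$, the vector $zw+w^*/(8N^2)$ has distance less than $1/(8N^2)$ from $\mathbb Z^2$. Taking the scalar product with $w^*$ shows that $\|w\|^2/(8N^2)$ has distance less than $\|w\|/(8N^2)$ from $\mathbb Z$. But $1\le\|w\|\le2N$, so this distance equals $\|w\|^2/(8N^2)\ge\|w\|/(8N^2)$, a contradiction. $\square$
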